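\documentclass[preprint,amsmath,amssymb,aps,pre,showkeys]{revtex4-1}
\usepackage{bm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}_{\xi}}
\newcommand{\Ed}{\mathbb{E}_{\mathrm{dis}}}

\begin{document}

\title{Almost-Linear-Time Free Energy Evaluation in the Griffiths Phase Using Marginalized Annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Marginalized annealed importance sampling (mAIS) estimates a free energy by summing over some variables exactly and sampling the others.
This study asks how much exact marginalization can save for Ising models with independent random fields and couplings on a $d$-dimensional grid.
A deterministic form of mAIS is proposed that returns the free energy of every $n$-spin sample within an additive error $\varepsilon$.
If boundary influences decay exponentially on average over the disorder, then with high probability its cost is $n\exp[\tilde O(\log^{1-1/d}(n/\varepsilon))]$, which is almost linear in $n$ and subpolynomial in $1/\varepsilon$.
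For ferromagnetic couplings, weak spatial mixing on average suffices in every dimension.
The result therefore applies in Griffiths phases, where uniform mixing and analyticity can fail.
It covers the two-dimensional Gaussian random-field Ising model at every positive temperature and every positive disorder strength.
Under the randomized exponential time hypothesis, the exponent $1-1/d$ is optimal even for typical samples of a Gaussian spin glass.
\end{abstract}

\keywords{free energy evaluation, annealed importance sampling, marginalization, random-field Ising model, Griffiths phase}
\maketitle

\section{Introduction}
\label{sec:intro}

Computing the free energy of a given Ising model, or Boltzmann machine, is a basic task in statistical physics and machine learning.
The standard tool is \textit{annealed importance sampling} (AIS)~\cite{Neal,Jarzynski,SM}.
Yasuda and Takahashi~\cite{YT} studied \textit{marginalized AIS} (mAIS), in which a subset of the variables is summed out exactly.
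Under a condition that can be met on bipartite models, including the square grid, they proved that marginalization increases neither the variance of the partition function estimator nor the bias of the free energy estimator.
In their experiments on models with random weights, the advantage grew with the fraction of marginalized variables.
Their theorems do not quantify this advantage, and so leave open how much exact marginalization can ultimately save.

With a rapidly mixing sampler, annealing evaluates the free energy of $n$ spins within $\varepsilon$ in approximately $n^2/\varepsilon^2$ operations~\cite{SVV}.
This has recently been reduced to $n^{2-c}$, for some $c>0$, under strong spatial mixing on the square grid and in several high-temperature regimes on general graphs~\cite{AFFGW,CCLZ}.
Deterministic methods are based on strong spatial mixing~\cite{Weitz,GK} or on the absence of complex zeros of the partition function~\cite{Barvinok,PR}.
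These assumptions must hold uniformly over the sample, and random parameters tend to violate them.
Even when correlations decay on average, a large sample can contain large islands that behave as if they were ordered.
This regime is called the \textit{Griffiths phase}, and the free energy need not be analytic in it~\cite{Griffiths}.
For the random-field Ising model, a deterministic polynomial-time algorithm is known when the field is sufficiently strong~\cite{HLPRW}, and a polynomial-time sampler is known under weak spatial mixing on average~\cite{EEGP}.

This study shows that, on grids, marginalization can replace sampling altogether, even in the Griffiths phase.
We construct a deterministic form of mAIS and prove three statements (see section~\ref{sec:efficiency}).
(1) Its error is at most $\varepsilon$ on every sample.
(2) If boundary influences decay exponentially on average, its cost is $n\,(n/\varepsilon)^{o(1)}$ with high probability. For ferromagnetic couplings, only the influence of the boundary of a box on its central spin has to decay.
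(3) The exponent that governs the dependence on $\varepsilon$ is optimal under a standard complexity assumption.
The second statement covers the two-dimensional random-field Ising model at all positive temperatures and disorder strengths.
To our knowledge, no subquadratic algorithm, deterministic or randomized, was known for that model at low temperature and weak disorder.

Several ingredients have precedents.
Releasing pinned spins one at a time is the sequential cavity method~\cite{Weitz,GK}, and the use of block summation to create a small parameter goes back to Olivieri and Picco~\cite{OP}.
Two-replica expansions restricted to the weakly coupled part of a sample were used by von Dreifus, Klein, and Perez~\cite{DKP}.
Our summation over sparse sets follows the shifting technique of Baker~\cite{Baker} and its counting versions~\cite{Zbarsky,Nederlof}.
El Alaoui \textit{et al.}~\cite{EEGP} used monotonicity to show that weak mixing persists on average along stochastic localization.
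We combine a pinning analog of their observation with pessimistic estimators~\cite{Raghavan} to construct an initial state adapted to the sample.
From this state, all but a sparse set of the mAIS weights are nearly constant, and the exceptional weights can be kept exactly, however large they are.

Section~\ref{sec:model} defines the model and the mixing conditions.
Section~\ref{sec:method} presents the method, the theorems, and their applications.
Section~\ref{sec:summary} discusses the limits of the results.
The proofs are collected in Appendix~\ref{app:proofs}.

\section{Free Energy Evaluation on Disordered Grids}
\label{sec:model}

Fix $d\geq2$. Let $U:=(\mathbb{Z}/\ell\mathbb{Z})^d$ be the periodic grid with $\ell\geq3$ and $n:=\ell^d$ sites, and let $|i-j|$ denote the distance in the maximum norm.
For $\bm{x}\in\{-1,+1\}^U$, consider
\begin{align}
P(\bm{x}):=\frac{1}{Z}e^{-E(\bm{x})},\qquad
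E(\bm{x}):=-\sum_{i\in U}b_ix_i-\sum_{\langle i,j\rangle}w_{ij}x_ix_j,
\end{align}
where the second sum runs over nearest-neighbor edges and the temperature is absorbed in the parameters.
For even $\ell$, this is a restricted Boltzmann machine with sparse weights.
The goal is to evaluate the total free energy $F:=-\ln Z$ within an additive error $\varepsilon\in(0,1)$. We write
\begin{align}
k:=\lceil\log_2(4n/\varepsilon)\rceil .
\end{align}
The cost is the number of arithmetic operations, comparisons, exponentials, and logarithms; bit operations are discussed in Appendix~\ref{app:2}.
Unless stated otherwise, constants in $O(\cdot)$ depend only on $d$.

For an integer $L$ with $1\leq L\leq(\ell-3)/2$, let $B_i:=\{j:|i-j|\leq L\}$.
A \textit{pinning} $\eta$ is an assignment of spins to a subset of $B_i\setminus\{i\}$, and a \textit{boundary condition} $\tau$ is an assignment to $U\setminus B_i$.
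The boundary influences at scale $L$ are
\begin{align}
I_i(\eta):=\max_{\tau,\tau'}\big|P(x_i=+1\mid\eta,\tau)-P(x_i=+1\mid\eta,\tau')\big|,
\qquad I_i^*:=\max_{\eta}I_i(\eta).
\end{align}
They depend only on the fields in $B_i$ and the couplings on edges that meet $B_i$. They can be computed by enumeration in $2^{O(L^d)}$ operations.

In a \textit{disordered model}, all the parameters $b_i$ and $w_{ij}$ are independent real random variables, and $\Ed$ denotes the average over them.
They need not be identically distributed, and no moment condition is imposed.
We consider the following two conditions. Each is required for all $i$ and all $L$ in the above range, with constants $C,\gamma>0$:
\begin{align}
&w_{jj'}\geq0\ \text{on every edge, and}\ \ \Ed[I_i(\emptyset)]\leq Ce^{-\gamma L};\tag{W}\\
&\Ed[I_i^*]\leq Ce^{-\gamma L}.\tag{S}
\end{align}
Condition (W) is weak spatial mixing on average for a ferromagnet. It assumes nothing about pinned systems.
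Condition (S) is an averaged form of strong spatial mixing, and it allows couplings of either sign.
Both conditions permit arbitrarily large strongly correlated islands.

We also recall the weight used in mAIS~\cite{YT}.
Let $f_0,f_1,\ldots$ be unnormalized distributions leading from a tractable one to $e^{-E}$, and split the variables as $\bm{x}=(\bm{v},\bm{h})$.
At step $j$, AIS multiplies the importance weight by $f_j(\bm{x})/f_{j-1}(\bm{x})$, whereas mAIS multiplies it by
\begin{align}
\lambda_j(\bm{v}):=\frac{\sum_{\bm{h}}f_j(\bm{v},\bm{h})}{\sum_{\bm{h}}f_{j-1}(\bm{v},\bm{h})}.
\label{eq:mais}
\end{align}

\section{Proposed Method}
\label{sec:method}

In Ref.~\cite{YT}, the marginalized set is the same at every step. Here, it is a small block that moves through the grid.

\subsection{mAIS with a moving block}
\label{sec:moving}

Fix a scale $L$ and set
\begin{align}
\chi:=(4L+3)^d,\qquad \rho:=(2L+1)\chi,\qquad q:=2^{(2L+3)^d}.
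\end{align}
Greedy coloring divides $U$ into classes $U_1,\ldots,U_\chi$ such that distinct sites in one class are at distance at least $2L+2$.
We number the sites $1,\ldots,n$, class by class.

Let $\bm{y}\in\{-1,+1\}^U$ be an initial state, which will be chosen in section~\ref{sec:initial}.
The annealing path releases the spins from $\bm{y}$ one at a time:
\begin{align}
f_j(\bm{x}):=e^{-E(\bm{x})}\,\bm{1}[x_i=y_i\text{ for all }i>j],\qquad Z_j:=\sum_{\bm{x}}f_j(\bm{x}).
\end{align}
Thus, $Z_0=e^{-E(\bm{y})}$ and $Z_n=Z$.
At step $j$, let $\bm{h}$ be the spins in $H_j:=\{i\in B_j:i\leq j\}$, and let $\bm{v}$ be all the others.
Equation~(\ref{eq:mais}) then becomes
\begin{align}
\lambda_j(\bm{v})=1/P(x_j=y_j\mid\bm{v}).
\label{eq:lambda}
\end{align}
The process starts from $\bm{x}^{(0)}=\bm{y}$.
Step $j$ evaluates $\lambda_j$ at $\bm{x}^{(j-1)}$ and produces $\bm{x}^{(j)}$ by resampling $\bm{h}$ from $P(\bm{h}\mid\bm{v})$.
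It uses an independent random seed $\xi_j$, and $\Ex$ denotes the expectation over the seeds.

On the support of $f_j$, we have
$\sum_{\bm{h}'}f_{j-1}(\bm{v},\bm{h}')\lambda_j(\bm{v})P(\bm{h}\mid\bm{v})=f_j(\bm{v},\bm{h})$.
By induction, $Z_0\,\Ex[\lambda_1\cdots\lambda_j\bm{1}[\bm{x}^{(j)}=\bm{x}]]=f_j(\bm{x})$, and hence
\begin{align}
Z_j=Z_0\,\Ex[\lambda_1\cdots\lambda_j].
\label{eq:unbiased}
\end{align}

Two further properties will be used.
First, \textit{each seed can be taken to have at most $q$ values}.
To see this, implement the resampling by comparing a uniform variable with the cumulative conditional probabilities.
Over all configurations on $H_j$ and on the sites at distance $L+1$ from $j$, there are fewer than $q$ thresholds in $(0,1)$.
Only the interval containing the uniform variable matters.

Second, \textit{$\lambda_j$ depends only on the seeds within distance $\rho$ of $j$}.
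Step $j$ reads spins within distance $L+1$ of $j$ and writes spins within distance $L$.
It therefore depends directly only on earlier steps within distance $2L+1$, and these belong to earlier classes.
A chain of such dependencies has fewer than $\chi$ links.

\subsection{Deterministic evaluation of the importance weights}
\label{sec:deterministic}

Let $p_j^{\max}$ and $p_j^{\min}$ be the maximum and minimum of $P(x_j=y_j\mid\eta,\tau)$ over $\tau$, where $\eta$ is the restriction of $\bm{y}$ to $B_j\setminus H_j$. Define
\begin{align}
D_j:=1-\frac{p_j^{\min}}{p_j^{\max}}=\frac{I_j(\eta)}{p_j^{\max}},\qquad g_j:=p_j^{\max}\lambda_j.
\label{eq:D}
\end{align}
By equation~(\ref{eq:lambda}), $1\leq g_j\leq(1-D_j)^{-1}$ for all values of the seeds. Set
\begin{align}
K:=k\chi^2+k+1,\qquad m:=(4\rho K+1)^d,\qquad \delta:=\frac{1}{6m},\qquad s:=\lceil K^{1/d}\rceil.
\label{eq:parameters}
\end{align}
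The \textit{window} of $j$ is $W_j:=\{i:|i-j|\leq2\rho K\}$, which has at most $m$ sites.
A site $j$ is \textit{good} if $D_j\leq\delta$, and \textit{bad} otherwise.
The initial state $\bm{y}$ is \textit{admissible} if every window contains at most $k\chi^2$ bad sites.
Admissibility can be checked directly on the given sample.

For a subset $A$ of a window, let $A^{\mathrm{g}}$ and $A^{\mathrm{b}}$ be its good and bad sites.
We expand the good weights up to order $k$ and keep the bad weights intact:
\begin{align}
\Xi_k(A):=\sum_{S\subseteq A^{\mathrm{g}},\ |S|\leq k}\Ex\Big[\prod_{i\in S}(g_i-1)\prod_{i\in A^{\mathrm{b}}}g_i\Big].
\label{eq:Xi}
\end{align}
With $A_j:=\{i\in W_j:i<j\}$, the proposed estimator is
\begin{align}
\hat F:=E(\bm{y})+\sum_{j=1}^n\Big(\ln p_j^{\max}-\ln\frac{\Xi_k(A_j\cup\{j\})}{\Xi_k(A_j)}\Big).
\label{eq:estimator}
\end{align}
The seeds are summed out in equation~(\ref{eq:Xi}), so no random number is ever drawn.

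\subsection{Selection of the initial state}
\label{sec:initial}

Condition (W) does not control the influences under a prescribed pinning.
We therefore adapt $\bm{y}$ to the sample, choosing its entries in the order $y_n,y_{n-1},\ldots,y_1$.
Suppose that $y_{j+1},\ldots,y_n$ have been chosen, and let $\eta_{i,j}$ be their restriction to $B_i$.
The \textit{score} of site $i$ at this stage is
\begin{align}
M_i^{(j)}:=
\begin{cases}
D_i & \text{if } i>j,\\
2I_i(\eta_{i,j}) & \text{if } i\leq j \text{ and all couplings are nonnegative},\\
2I_i^* & \text{if } i\leq j \text{ and some coupling is negative}.
\end{cases}
\label{eq:score}
\end{align}
This is well defined because $D_i$ depends on $\bm{y}$ only through $y_i,\ldots,y_n$.
The scores are combined into the potential
\begin{align}
\Psi^{(j)}:=\sum_{u\in U}\sum_{r=1}^{\chi}\ \prod_{i\in W_u\cap U_r}\big(1+M_i^{(j)}/\delta\big).
\label{eq:potential}
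\end{align}
We choose the value of $y_j$ that gives the smaller $\Psi^{(j-1)}$, taking $+1$ in a tie.

The complete algorithm runs the following steps for $L=1,2,\ldots$ until it stops.
\begin{enumerate}
\item If $\ell<2\rho s$, compute $F$ exactly by the transfer matrix method and stop.
\item Otherwise, choose $\bm{y}$ by the above rule.
\item If $\bm{y}$ is admissible, return $\hat F$ and stop.
\end{enumerate}
The algorithm needs no knowledge of $C$, $\gamma$, or the distribution of the disorder.

\subsection{Computational efficiency of the proposed method}
\label{sec:efficiency}

The first theorem concerns a single sample and involves no probability.

\begin{theorem}
\label{th:1}
Let the fields and couplings be arbitrary. If $\ell\geq2\rho s$ and $\bm{y}$ is admissible, then $|\hat F-F|\leq\varepsilon$. Moreover, $\hat F$ can be computed in
\begin{align*}
n\exp\big[O\big(k^{1-1/d}L^{d^2+4d-2}\ln k\big)\big]
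\end{align*}
operations.
\end{theorem}

The proof is given in Appendix~\ref{app:1}. It places no bound on the weights at bad sites.
Under either mixing condition, an admissible state is found with high probability by the time $L$ is of order $\ln k$, that is, $\ln\ln(n/\varepsilon)$. This yields the main result.

\begin{theorem}
\label{th:2}
On every input, the algorithm of section~\ref{sec:initial} returns $F$ within $\varepsilon$.
For a disordered model satisfying (W) or (S), with probability at least $1-\varepsilon/n$ over the disorder, its cost is at most
\begin{align*}
n\exp\big[c\,k^{1-1/d}(\ln k)^{d^2+4d}\big]=n\,(n/\varepsilon)^{o(1)},
\end{align*}
where $c$ depends only on $d$, $C$, and $\gamma$.
\end{theorem}

The proof is given in Appendix~\ref{app:2}.
The estimators of AIS and mAIS bound $F$ from above in expectation. In contrast, this algorithm gives an upper and a lower bound that hold with certainty.

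The next theorem shows that the power of $k$ cannot be lowered.
The randomized exponential time hypothesis asserts that, for some $c_0>0$, no bounded-error algorithm decides 3-SAT with $\nu$ variables in time $O(2^{c_0\nu})$.

\begin{theorem}
\label{th:3}
Fix $d\geq2$, $\Delta>0$, and $0<\alpha<1-1/d$. Let all fields and couplings be independent Gaussians with mean zero and variance $\Delta^2$.
Suppose that an algorithm with access to their binary digits returns, for every $\ell$ and $\varepsilon$, the value of $F$ within $\varepsilon$ in $n^{O(1)}\exp[O(k^\alpha)]$ bit operations, with probability at least $1-n^{-2}$ over the disorder and its own random choices.
Then the randomized exponential time hypothesis is false.
\end{theorem}

The proof is given in Appendix~\ref{app:3}.
For small $\Delta$, this model satisfies (S), as shown next.

\subsection{Application to random-field and spin-glass models}
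\label{sec:application}

Let $p_c^{\mathrm{bond}}$ and $p_c^{\mathrm{site}}$ denote the percolation thresholds of $\mathbb{Z}^d$.

\begin{corollary}
\label{cor:1}
The cost bound of Theorem~\ref{th:2} holds, with $c$ independent of $\ell$ and $\varepsilon$, for each of the following disordered models.
\begin{enumerate}
\item[(a)] $d=2$, the couplings equal any constant $J>0$, and the fields are centered Gaussians with any fixed positive variance.
\item[(b)] $d\geq2$, the couplings have a common law with $\Ed[1-e^{-2|w|}]<p_c^{\mathrm{bond}}$, and the fields have arbitrary laws.
\item[(c)] $d\geq2$, the couplings satisfy $|w_{ij}|\leq J$, and the fields have a common law with $\Ed[\tanh(b+2dJ)-\tanh(b-2dJ)]<2p_c^{\mathrm{site}}$.
\end{enumerate}
\end{corollary}

The proof is given in Appendix~\ref{app:4}.
Case (a) is the two-dimensional random-field Ising model at every positive temperature and disorder strength.
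The decay theorem available for this model~\cite{DX,AHP} is condition (W), so the selection rule of section~\ref{sec:initial} is what makes this case accessible.
Case (b) includes the Gaussian Edwards--Anderson model at high temperature. It also includes ferromagnets and spin glasses diluted below the percolation threshold, at every temperature.
Case (c) includes strong random fields at every temperature and in every dimension.

\section{Summary and Discussion}
\label{sec:summary}

This study has quantified what exact marginalization can achieve on disordered grids.
With a moving block and an initial state adapted to the sample, the expectation of the mAIS weight can be evaluated deterministically.
The cost is almost linear in the volume and subpolynomial in the inverse error, and the exponent $1-1/d$ is conditionally optimal.
The method does not need analyticity. Its expansion is finite, it leaves the strongly correlated islands unexpanded, and its scale $L$ grows slowly with the required accuracy.

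The results are asymptotic. The constants and the power of $\ln k$ are large, and no practical advantage over mAIS at accessible sizes is claimed.
The cost bound does not cover critical points, phase coexistence, or densely connected Boltzmann machines.
Open boundaries can be represented by zero couplings, but the mixing condition must then also hold near the boundary.
For couplings of both signs, we assumed (S). Whether weak mixing on average suffices in that case is not settled here.
Monotonicity enters only through inequality~(\ref{eq:super}), so an extension would need only a different way of finding an admissible state.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{th:1}}
\label{app:1}

\textit{Truncation.}
If $a_i\geq0$ and $\sum_ia_i\leq1/2$, then
\begin{align}
(1-2^{-k})\prod_i(1+a_i)\leq\sum_{|S|\leq k}\prod_{i\in S}a_i\leq\prod_i(1+a_i).
\label{eq:trunc}
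\end{align}
Indeed, the terms with $|S|=r$ sum to at most $2^{-r}$, and the full product is at least one.

Let a prime denote evaluation on an independent copy of the seeds, and let $\Ex$ average over both copies. At a good site,
\begin{align}
0\leq g_i-1\leq g_ig_i'-1\leq(1-\delta)^{-2}-1\leq3\delta=\frac{1}{2m}.
\label{eq:small}
\end{align}
Let $A$ be a subset of a window, and put $\Xi(A):=\Ex[\prod_{i\in A}g_i]$.
Apply equation~(\ref{eq:trunc}) to $a_i=g_i-1$ for $i\in A^{\mathrm{g}}$, multiply by the positive factor $\prod_{i\in A^{\mathrm{b}}}g_i$, and take the expectation. This gives
\begin{align}
0\leq\ln\Xi(A)-\ln\Xi_k(A)\leq\theta,\qquad \theta:=-\ln(1-2^{-k})\leq2^{1-k}.
\label{eq:error1}
\end{align}

\textit{Restriction to a window.}
Fix $j$, and let
\begin{align*}
G:=\prod_{i\in A_j}g_i,\qquad R:=\prod_{i<j,\ i\notin W_j}g_i,\qquad
X:=\Ex[g_jGG'R],\qquad \tilde X:=\Ex[g_j'GG'R].
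\end{align*}
By equation~(\ref{eq:unbiased}) and the independence of the two copies,
\begin{align}
\frac{X}{\tilde X}=\frac{\Ex[g_jGR]}{\Ex[GR]}\,\frac{\Ex[G]}{\Ex[g_jG]}
=\frac{p_j^{\max}Z_j}{Z_{j-1}}\,\frac{\Xi(A_j)}{\Xi(A_j\cup\{j\})}.
\label{eq:ratio}
\end{align}
In both $X$ and $\tilde X$, expand
\begin{align*}
GG'=\sum_{S\subseteq A_j^{\mathrm{g}}}\ \prod_{i\in S}(g_ig_i'-1)\prod_{i\in A_j^{\mathrm{b}}}g_ig_i'.
\end{align*}
Let $X_k$ and $\tilde X_k$ be the contributions of the terms with $|S|\leq k$.
By equations~(\ref{eq:trunc}) and (\ref{eq:small}), both $X_k/X$ and $\tilde X_k/\tilde X$ lie in $[1-2^{-k},1]$.

We claim that $X_k=\tilde X_k$, term by term.
For $|S|\leq k$, admissibility implies that $T:=\{j\}\cup S\cup A_j^{\mathrm{b}}$ has at most $K$ sites.
Join two sites of $T$ when their distance is at most $2\rho$, and let $T_j$ be the component of $j$.
Every site of $T_j$ is within $2\rho(K-1)$ of $j$.
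Hence, $T_j$ is at distance greater than $2\rho$ from both $T\setminus T_j$ and $U\setminus W_j$.

Now exchange $\xi_i$ and $\xi_i'$ at all sites within distance $\rho$ of $T_j$.
This preserves the joint law of the seeds.
By the locality shown in section~\ref{sec:moving}, it exchanges $g_i$ and $g_i'$ for $i\in T_j$, and it leaves $R$ and the factors indexed by $T\setminus T_j$ unchanged.
The factors indexed by $T_j\setminus\{j\}$ are symmetric in the two copies.
The only effect is therefore to replace $g_j$ with $g_j'$, which proves the claim.

It follows that $|\ln(X/\tilde X)|\leq\theta$. Combining this with equations~(\ref{eq:error1}) and (\ref{eq:ratio}) gives
\begin{align*}
\Big|\ln\frac{Z_j}{Z_{j-1}}+\ln p_j^{\max}-\ln\frac{\Xi_k(A_j\cup\{j\})}{\Xi_k(A_j)}\Big|\leq2\theta.
\end{align*}
Since $F=E(\bm{y})-\sum_j\ln(Z_j/Z_{j-1})$, we obtain $|\hat F-F|\leq2n\theta\leq4n2^{-k}\leq\varepsilon$.

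\textit{Evaluation of $\Xi_k(A)$.}
Because $\ell\geq2\rho s$, the circle $\mathbb{Z}/\ell\mathbb{Z}$ can be cut into $s\lfloor\ell/(2\rho s)\rfloor$ arcs, each containing between $2\rho$ and $4\rho$ points.
Label the arcs cyclically with $1,\ldots,s$.
The \textit{wall} $\mathcal{G}_a$ is the set of sites that have at least one coordinate in an arc labeled $a$.
Each site lies in at most $d$ walls.
The complement of a wall is a union of boxes, called \textit{cells}, whose sides are at most $4\rho s$ and whose mutual distances exceed $2\rho$.

For each term $S$ of equation~(\ref{eq:Xi}), the set $S\cup A^{\mathrm{b}}$ has at most $K$ sites.
Hence, there is a smallest label $a=a(S)$ such that
\begin{align}
|(S\cup A^{\mathrm{b}})\cap\mathcal{G}_a|\leq dK/s\leq ds^{d-1}.
\label{eq:sparse}
\end{align}
Introduce indeterminates $t_0,\ldots,t_s$, and put $\bm{t}_i:=t_0\prod_{a:\,i\in\mathcal{G}_a}t_a$.
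The monomial $\prod_{i\in S}\bm{t}_i$ records $|S|$ and every $|S\cap\mathcal{G}_a|$, so it determines $a(S)$.
We discard throughout all monomials of degree greater than $k$ in $t_0$. At most $(k+1)^{s+1}$ monomials remain.

Enumerate the label $a$, the set $S_0=S\cap\mathcal{G}_a$ subject to equation~(\ref{eq:sparse}), and the values $\zeta$ of all seeds within distance $\rho$ of $S_0\cup(A^{\mathrm{b}}\cap\mathcal{G}_a)$.
The number of choices is at most
\begin{align}
s\,\big[(m+1)\,q^{(2\rho+1)^d}\big]^{ds^{d-1}}.
\label{eq:choices}
\end{align}
Given $\zeta$, the factors on the wall are constants.
Factors in different cells depend on disjoint sets of seeds and are therefore conditionally independent.
For each of the at most $m$ cells $Q$ that meet $A$, compute the polynomial
\begin{align}
\Ex\Big[\prod_{i\in A^{\mathrm{g}}\cap Q}\big(1+\bm{t}_i(g_i-1)\big)\prod_{i\in A^{\mathrm{b}}\cap Q}g_i\ \Big|\ \zeta\Big].
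\label{eq:cell}
\end{align}
To do so, sum over the seeds in the $\rho$-neighborhood of $Q$ one hyperplane at a time.
Each factor involves at most $2\rho+1$ consecutive hyperplanes, so only $O(\rho^ds^{d-1})$ seeds need to be retained at any time.
Each $g_i$ is evaluated by simulating the steps on which it depends.
This transfer matrix computation costs $q^{O(\rho^ds^{d-1})}(k+1)^{O(s)}$ operations.

Multiply the polynomials~(\ref{eq:cell}) together, and multiply the result by
\begin{align*}
\Pr(\zeta)\prod_{i\in S_0}\bm{t}_i(g_i-1)\prod_{i\in A^{\mathrm{b}}\cap\mathcal{G}_a}g_i.
\end{align*}
Add the coefficients of the monomials for which $|S|\leq k$ and $a(S)=a$.
After summation over $a$, $S_0$, and $\zeta$, every term of equation~(\ref{eq:Xi}) has been counted exactly once.

Since $s\leq s^{d-1}$ and $k<m$, the cost of one value $\Xi_k(A)$ is
$\exp[O(s^{d-1}(\rho^d\ln q+\ln m))]$.
Here, $s^{d-1}=O(k^{1-1/d}L^{2d-2})$, $\rho^d\ln q=O(L^{d^2+2d})$, and $\ln m=O(\ln(kL))$.
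Equation~(\ref{eq:estimator}) requires $2n$ such values, which gives the stated bound. $\square$

\subsection{Proof of Theorem~\ref{th:2}}
\label{app:2}

The algorithm stops because $2\rho s$ eventually exceeds $\ell$. Its output is accurate by Theorem~\ref{th:1}. It remains to bound the cost.

\textit{The potential never increases.}
Suppose that $y_{j+1},\ldots,y_n$ have been chosen, and let
\begin{align*}
\pi(\sigma):=P(x_j=\sigma\mid x_i=y_i\text{ for all }i>j),\qquad\sigma=\pm1.
\end{align*}
This distribution is used only in the proof. We show that, for every site $i$,
\begin{align}
\sum_{\sigma}\pi(\sigma)\,M_i^{(j-1)}\big|_{y_j=\sigma}\leq M_i^{(j)}.
\label{eq:super}
\end{align}
The score does not change if $i>j$ or $j\notin B_i$. It also does not change if $i<j$ and some coupling is negative. Two cases remain.

First, let $i=j$.
The probability $\pi(\sigma)$ is an average of $P(x_j=\sigma\mid\eta_{j,j},\tau)$ over $\tau$.
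It is therefore at most the value of $p_j^{\max}$ obtained when $y_j=\sigma$.
By equation~(\ref{eq:D}), each of the two terms on the left of equation~(\ref{eq:super}) is at most $I_j(\eta_{j,j})$. Their sum is at most $M_j^{(j)}$.

Second, let $i<j$ and $j\in B_i$, with all couplings nonnegative.
By the FKG inequality~\cite{FKG}, the conditional probability that a spin equals $+1$ is nondecreasing in the values of the conditioned spins.
Let $P^{\pm}$ denote $P$ conditioned on $\eta_{i,j}$ and on all spins outside $B_i$ being $\pm1$. Put
\begin{align*}
\pi^{\pm}(\sigma):=P^{\pm}(x_j=\sigma),\qquad \varphi^{\pm}(\sigma):=P^{\pm}(x_i=+1\mid x_j=\sigma).
\end{align*}
The constant boundary conditions are extremal, so the new influence at $i$ is $\varphi^+(\sigma)-\varphi^-(\sigma)$.
Both $\varphi^+$ and $\varphi^-$ are nondecreasing.
Moreover, $\pi^-(+1)\leq\pi(+1)\leq\pi^+(+1)$, because $\pi$ is an average over boundary conditions outside $B_i$. Therefore,
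\begin{align*}
\sum_\sigma\pi(\sigma)\big(\varphi^+(\sigma)-\varphi^-(\sigma)\big)
\leq\sum_\sigma\pi^+(\sigma)\varphi^+(\sigma)-\sum_\sigma\pi^-(\sigma)\varphi^-(\sigma)
=I_i(\eta_{i,j}).
\end{align*}
This completes the proof of equation~(\ref{eq:super}).

The boxes $B_i$ in one class are disjoint.
Consequently, the choice of $y_j$ changes at most one factor in each product of equation~(\ref{eq:potential}).
By equation~(\ref{eq:super}), the $\pi$-average of $\Psi^{(j-1)}$ is at most $\Psi^{(j)}$.
The algorithm takes the smaller of the two values, and hence
\begin{align}
\Psi^{(0)}\leq\Psi^{(n)}.
\label{eq:monotone}
\end{align}

\textit{The selected state is admissible.}
Let $L_0$ be the smallest $L\geq1$ for which $12m^2Ce^{-\gamma L}\leq1$.
Since $m$ is bounded by a polynomial in $k$ and $L$, we have $L_0\leq c'\ln k$, where $c'$ depends only on $d$, $C$, and $\gamma$.
If $\ell<2\rho s$ at $L=L_0$, the algorithm stops by that scale.
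Otherwise, $\ell\geq2L_0+3$, and the mixing condition applies at $L=L_0$.

Let $\bar I_i:=I_i(\emptyset)$ under (W), and $\bar I_i:=I_i^*$ under (S).
In either case, $M_i^{(n)}\leq2\bar I_i$.
Within one class, no site or edge meets two of the boxes $B_i$, so the variables $\bar I_i$ are independent. Thus,
\begin{align*}
\Ed[\Psi^{(n)}]\leq n\chi\big(1+12mCe^{-\gamma L_0}\big)^m\leq n\chi(1+1/m)^m\leq e\,n\chi.
\end{align*}
If $\bm{y}$ is not admissible, some set $W_u\cap U_r$ contains more than $k\chi$ bad sites.
Each of them contributes a factor greater than two, and all other factors are at least one. Hence, $\Psi^{(0)}>2^{k\chi}\geq4^k\chi$.
By equation~(\ref{eq:monotone}) and Markov's inequality, this has probability at most $e\,n4^{-k}<\varepsilon/n$.

\textit{Total cost.}
Outside this event, the algorithm stops at some $L\leq L_0$.
Choosing one entry of $\bm{y}$ changes at most $(2L+1)^d$ scores.
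Each score occurs in at most $m$ products of at most $m$ factors, and only these products need to be compared.
Coloring, selection, and the admissibility test therefore cost $nm^22^{O(L^d)}$ operations per scale.
The exact computation in step 1 costs $n2^{O(\ell^{d-1})}$ with $\ell<2\rho s$.
Both costs are within the bound of Theorem~\ref{th:1}.
Summing that bound over $L\leq c'\ln k$ proves the theorem. $\square$

The bound does not rely on arithmetic with very long numbers.
Suppose that $e^{b_i}$ and $e^{w_{ij}}$ are rationals with $k^{O(1)}$ bits.
The scores, seed probabilities, and values of $g_i$ needed for one window then have a common denominator with $m^{O(1)}2^{O(L^d)}$ bits.
All intermediate numbers have lengths of the same form, and the final logarithms need only $O(k)$ fractional bits.
Theorem~\ref{th:2} therefore also bounds the number of bit operations, with a larger $c$.
Gaussian parameters can first be rounded by at most $4^{-k}$ each.
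This preserves independence, changes $F$ by less than $\varepsilon$, and changes each influence by $O(L^d4^{-k})=o(m^{-2})$.

\subsection{Proof of Theorem~\ref{th:3}}
\label{app:3}

The proof combines a standard grid embedding (see Ref.~\cite{dB}) with polynomial self-reduction~\cite{Lipton,AA,GKi}. Constants may depend on $\Delta$.
By the sparsification lemma~\cite{IPZ}, it suffices to compute the independence number of a graph with $\mu$ edges and no isolated vertices in randomized time $2^{o(\mu)}$.

\textit{Embedding.}
Let $a:=\lceil(2\mu)^{1/(d-1)}\rceil$.
Place the $2\mu$ half-edges along a Hamiltonian path of the grid $\{1,\ldots,a\}^{d-1}$, with the half-edges of each vertex consecutive.
Any permutation of this grid can be realized efficiently by $O(a)$ rounds of disjoint transpositions of neighbors~\cite{ACG}.
Use such rounds to bring the two halves of every edge next to each other, omitting transpositions of two halves of the same edge.
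Regard the round number as the $d$th coordinate.

For $d\geq3$, refining the grid by a constant factor makes all the trajectories disjoint.
For $d=2$, replace each crossing with the constant-size planar crossover gadget of Ref.~\cite{GJS}, which changes the independence number by a fixed amount.
In both cases, we obtain a graph $\Gamma$, given explicitly as a minor of a grid of side $\ell=O(a)$, whose independence number determines the original one.

\textit{A polynomial that encodes the answer.}
Let $N:=(d+1)n$ be the number of parameters. For $\bm{u}\in[-1,1]^N$, define
\begin{align*}
Y(\bm{u}):=\sum_{\bm{x}}\prod_i(1+u_ix_i)\prod_{\langle i,j\rangle}(1+u_{ij}x_ix_j).
\end{align*}
Then $0\leq Y\leq2^{n+N}$. For $u_i=\tanh b_i$ and $u_{ij}=\tanh w_{ij}$, we have $Z=Y(\bm{u})\prod_i\cosh b_i\prod_{\langle i,j\rangle}\cosh w_{ij}$.

Let $\Gamma$ have $\mu'$ edges, and consider the following sum over $z_v\in\{0,1\}$ at its vertices:
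\begin{align*}
\Phi(r):=\sum_{\bm{z}}r^{4(\mu'+\sum_vz_v-\sum_{\langle v,v'\rangle}z_vz_{v'})}.
\end{align*}
This is a polynomial in $r^4$ with integer coefficients.
Its degree is $\mu'$ plus the independence number of $\Gamma$, which is at most $N$ in total.
It therefore suffices to find the integers $\Phi(1),\ldots,\Phi(N+1)$.

Substituting $z_v=(1+x_v)/2$ turns $\Phi(r)$ into a multiple of an Ising partition function on $\Gamma$, with couplings $-\ln r$ and fields $(2-\deg v)\ln r$.
In $Y$, the value $u_{ij}=1$ contracts an edge and $u_{ij}=0$ deletes it.
Hence, $\Phi(r)=c_rY(\bm{u}^*)$ for an explicit $\bm{u}^*\in[-1,1]^N$ and an explicit $c_r\leq e^{O(n\ln n)}$.

\textit{Reduction to typical samples.}
Let the entries of $\bm{u}^0$ be the hyperbolic tangents of independent centered Gaussians of variance $\Delta^2$, and put $\bm{u}(t):=(1-t)\bm{u}^0+t\bm{u}^*$.
The density of each entry of $\bm{u}^0$, extended by zero, is continuously differentiable and compactly supported.
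For $0\leq t\leq1/2$, the total variation distance between the laws of $\bm{u}(t)$ and $\bm{u}^0$ is therefore $O(nt)$.

Run the assumed algorithm on the parameters $\tanh^{-1}\bm{u}(t)$ for $t=0,n^{-4},\ldots,Nn^{-4}$, aborting any call that exceeds its time bound.
The requested digits can be generated with polynomial overhead.
Each call fails with probability $O(n^{-2})$, so all calls succeed with probability $1-O(1/n)$.
In that case, they give the values $Y(\bm{u}(t))$ within $O(2^{n+N}\varepsilon)$.

The polynomial $Y(\bm{u}(t))$ has degree at most $N$ in $t$, and the Lagrange coefficients for extrapolation to $t=1$ have magnitude at most $n^{4N}$.
Taking $\varepsilon=e^{-c''n\ln n}$ with a large constant $c''$ thus recovers $\Phi(r)$ by rounding.
The majority of three independent repetitions is correct simultaneously for all $r$ with probability $1-O(1/n)$.
The total time is
\begin{align*}
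\exp\big[O((n\ln n)^\alpha)\big]=2^{o(\ell^{d-1})}=2^{o(\mu)}.\qquad\square
\end{align*}

\subsection{Proof of Corollary~\ref{cor:1}}
\label{app:4}

For $2L+3\leq\ell$, the box $B_i$ and its outer boundary are the same as in $\mathbb{Z}^d$.

(a) Ding and Xia~\cite{DX} and Aizenman, Harel, and Peled~\cite{AHP} proved the following for this model, for every $J>0$ and every positive variance.
The disorder average of the difference between the magnetizations at the center of $[-L,L]^2$ under plus and minus boundary conditions is at most $Ce^{-\gamma L}$, for some $C,\gamma>0$.
This is condition (W).

(b) We follow Newman's argument~\cite{Newman}. For an edge $e=\langle j,j'\rangle$, put $p_e:=1-e^{-2|w_e|}$ and write
\begin{align*}
\exp(w_ex_jx_{j'})=\exp(|w_e|)\big(1-p_e+p_e\bm{1}[w_ex_jx_{j'}>0]\big).
\end{align*}
Expanding the product over edges defines a joint law of spins and edge states, in which an edge is open when the last term is selected.
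Given the spins, the edges are independently open with probabilities at most $p_e$.
Hence, an edge is open with probability at most $p_e$ given the states of any other edges.

Fix a pinning $\eta$ and two boundary conditions, and start with $A:=U\setminus B_i$.
While an unrevealed edge $e$ joins $A$ to its complement, reveal its state in both systems using one fresh uniform variable $\omega_e$, so that it is closed in both when $\omega_e>p_e$.
If $\omega_e\leq p_e$, add its other endpoint to $A$.
At the end, all edges leaving $A$ are closed in both systems, and no edge inside the complement has been revealed.
The spins in the complement thus have the same conditional law in both systems.

Therefore, $I_i(\eta)$ is at most the probability that $i$ is connected to $U\setminus B_i$ in independent bond percolation with probabilities $p_e$.
This bound does not depend on $\eta$, so it also bounds $I_i^*$.
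Its disorder average is the same connection probability at the uniform density $\Ed[p_e]<p_c^{\mathrm{bond}}$.
Below the threshold, this probability decays exponentially in $L$~\cite{Menshikov,AB}, which gives (S).

(c) The disagreement percolation theorem~\cite{BM} bounds the influence of the boundary on $i$ by the probability that $i$ is connected to the boundary in independent site percolation.
There, a site $j$ is open with probability equal to the largest total variation distance between its single-site conditional laws.
That distance is at most $[\tanh(b_j+2dJ)-\tanh(b_j-2dJ)]/2$.
Applying the theorem to the unpinned sites gives a bound that is uniform in $\eta$.
Averaging over the fields gives subcritical site percolation, and (S) follows as in (b). $\square$

\end{document}
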